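\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{When depth restores scale invariance:\\ minimax rates of deep learning as a function of depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{TH} obtained fast learning rates without scale invariance of the activation function, for networks of depth $L$ whose weight matrices have absolute row sums at most $\bar R$. They read off their rates in the regime where $\bar R^L$ is of constant order. We ask whether, in this regime, a deep network still behaves as though its activation were not scale invariant. First, we characterize the $1$-Lipschitz activations whose infinite depth model at $\bar R=1$ is exactly that of the ReLU. The ELU is one of them and the softplus is not. Second, we determine the minimax squared error of hyperbolic tangent networks of unrestricted width, jointly in the sample size $n$ and the depth $L\le n$. For uniform inputs in dimension $d\ge5$ it is
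\[
\min\Big\{\frac{L^{d/2}}{n},\ \frac{(n\sqrt L)^{d/(2d+2)}}{n},\ \frac1{\sqrt n},\ \frac1L\Big\}
\]
up to a factor $n^{o(1)}$, and the empirical risk minimizer attains it. Thus the nearly parametric rate of shallow networks deteriorates in two stages, is lost entirely at depth $n^{2/d}$, and starts to recover at depth $\sqrt n$.
\end{abstract}

\section{Introduction}

Deep networks are trained with many different activation functions, and it is a basic problem to understand which of their differences matter statistically. The rectified linear unit (ReLU) is scale invariant, that is, $\eta(ct)=c\eta(t)$ for $c>0$. The hyperbolic tangent, the sigmoid, the softplus and the exponential linear unit (ELU) are not. Each of them bends on a length scale of its own.

For expressive power, the difference disappears when large weights are allowed, and \citet{ZLZ} simulate ReLU networks with all the usual activations. \citet{NN} build their function spaces from all the dilations $\eta(ct)/c$, so that no scale is preferred from the outset. Bounding the norm of every layer is much more restrictive. For example, \citet{Huster} and \citet{Neumayer} show that ReLU networks with absolute row sums at most one have bounded second order variation at every depth.

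For the generalization error, \citet{GRS} bound the Rademacher complexity of networks with such row sums by a quantity of order $\sqrt{L/n}$, where $L$ is the depth and $n$ is the sample size. Related bounds are given by \citet{BK} and \citet{NN}. For shallow ReLU networks the sharp metric entropy is known \citep{SX}, and a second hidden layer is known to improve approximation under a norm constraint \citep{Sep}. For analytic activations, \citet{WWZ} compress a fixed network to polylogarithmic width, with constants that depend on the network. \citet{Suzuki} derived rates faster than $1/\sqrt n$ for scale invariant activations from the eigenvalue decay of layerwise kernels. \citet{TH} removed the scale invariance from this result by bounding the absolute row sums of the weight matrices by a constant $\bar R$. They discuss their rates under the supposition that $\bar R^L$ is of constant order.

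In that regime, no single layer can change the scale of the activation appreciably, but many layers together might. This leads to the question, ``Does depth give back the scale invariance that the activation lacks, and what does this do to the learning rate?''

We find three kinds of behavior. With the ELU, scale invariance is restored exactly: the infinite depth model equals that of the ReLU. We characterize all activations with this property. With the softplus it is never restored, and the rate is nearly parametric at every depth. With the hyperbolic tangent, the network acquires every scale between $1$ and $L^{-1/2}$, while its amplitude shrinks to $L^{-1/2}$. The shrinking is familiar from random networks at criticality \citep{RYH}. Our main theorem determines the outcome of the competition between these two effects. The minimax rate has four regimes and is not monotone in the depth. To our knowledge, matching bounds with growing depth were not previously available for any smooth activation in this model.

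Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:limit} describes what depth can approximate, and Section~\ref{sec:rate} gives the rates. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We observe $Y_i=f^o(X_i)+\xi_i$ for $i=1,\dots,n$. The $X_i$ have the uniform distribution $P_X$ on $\X=[-D,D]^d$, the $\xi_i$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. We write $\|\cdot\|$ for the norm of $L_2(P_X)$.

Let $\eta:\R\to\R$ be $1$-Lipschitz, and put $\|W\|_\infty=\max_i\sum_j|W_{ij}|$. We study the model of \citet{TH} with the widths and the biases left free:
\[
\F_L(\eta,\bar R)=\big\{(W^{(L)}\eta(\cdot)+b^{(L)})\circ\dots\circ(W^{(1)}x+b^{(1)})\ \big|\ \|W^{(\ell)}\|_\infty\le\bar R\ \ (\ell=1,\dots,L)\big\}.
\]
The output is scalar. If $\aconv$ denotes the absolutely convex hull, then $\F_{L+1}=\bar R\aconv(\eta\circ\F_L)+\R$. In particular, $\F_L$ is convex and symmetric. Closures are taken under locally uniform convergence on $\R^d$. The infinite depth model is
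\[
\F_\infty(\eta)=\overline{\textstyle\bigcup_{L\ge1}\F_L(\eta,1)}.
\]
An empirical risk minimizer is any $\hat f\in\F_L$ for which $n^{-1}\sum_i(Y_i-\hat f(X_i))^2$ is within $1/n$ of its infimum over $\F_L$.

For bounded $\mathcal A\subset\R^m$, let $w(\mathcal A)=\E\sup_{a\in\mathcal A}\langle Z,a\rangle$, where $Z$ is standard Gaussian. The width of a function class on given points is the width of its set of vectors of values. We use four standard facts. The first three can be found in \citet{LT} and \citet{BLM}.
\begin{itemize}
\item[(F1)] \emph{Contraction.} If $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$ and $\Phi$ is convex and increasing, then $\E\Phi(\sup_a\sum_iZ_i\varphi_i(a_i))\le\E\Phi(\sup_a\langle Z,a\rangle)$. When $\Phi$ is the identity, $\varphi_i(0)$ is arbitrary.
\item[(F2)] \emph{Concentration.} If $\|a\|_2\le r$ on $\mathcal A$, then $\log\E\exp(\lambda\sup_a\langle Z,a\rangle)\le\lambda w(\mathcal A)+\lambda^2r^2/2$. Hence a union of $N$ such sets has width at most their largest width plus $r\sqrt{2\log N}$.
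\item[(F3)] \emph{Symmetrization.} If $|g|\le B$ on $\G$ and $P_n$ is the empirical measure of $n$ i.i.d.\ points from $P$, then $\E\sup_{g\in\G}\pm(P_n-P)g^2\le CB\,\E w(\G)/n$.
\item[(F4)] \emph{Covering} \citep{ABCH}. If $\mathcal A\subset[0,1]^n$ has fat-shattering dimension $v$ at scale $\epsilon/4$, where $\epsilon\le1$, then $\log N(\epsilon,\mathcal A,\|\cdot\|_{\max})\le C(1+v)\log^2(2n/\epsilon)$.
\end{itemize}
Constants $c,C>0$ may depend on $d$, $D$, $\sigma$ and the constant $K$ of Assumption~\ref{ass} below. They never depend on $n$ or $L$, and $n$ is assumed large.

\section{Infinite depth limit of the model}\label{sec:limit}

For a $1$-Lipschitz function $\zeta$ and $s\le t$, let
\[
\Delta_\zeta(s,t)=(t-s)-(\zeta(t)-\zeta(s))=\int_s^t(1-\zeta').
\]
We call $\zeta$ \emph{rectifying} if there are no constants $A,B>0$ such that
\begin{equation}\label{eq:doubling}
\Delta_\zeta(t-1,t)\le B\,\Delta_\zeta(t,t+A)\quad\text{for all }t\in\R.
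\end{equation}
The \emph{reflections} of $\eta$ are the four functions $\pm\eta(\pm\,\cdot)$. They all generate the same models.

We first record an invariant of ReLU networks, which is a variant of the bound of \citet{Huster}. For $f:\R\to\R$, let $V(f)$ be the supremum of $|s_1|+\sum_{i<k}|s_{i+1}-s_i|+|s_k|$ over all $t_0<\dots<t_k$, where $s_i$ is the secant slope of $f$ on $[t_{i-1},t_i]$.

\begin{lemma}\label{lem:V}
In dimension one, $V(f)\le2$ for every $f\in\F_\infty(\relu)$. Moreover, $\tanh(c\,\cdot)/c\in\F_\infty(\relu)$ for every $c>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

\begin{theorem}[Restoration of scale invariance]\label{thm:limit}
Let $\eta$ be $1$-Lipschitz and $d\ge1$.
\begin{itemize}
\item[(i)] $\F_\infty(\eta)\supset\F_\infty(\relu)$ if and only if some reflection of $\eta$ is rectifying.
\item[(ii)] $\F_\infty(\eta)=\F_\infty(\relu)$ if and only if some reflection $\zeta$ of $\eta$ is convex and nondecreasing, and there is no constant $B$ for which its right derivative satisfies
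\begin{equation}\label{eq:tail}
1-\zeta'(t)\le B\{1-\zeta'(t+1)\}\quad\text{for all }t\in\R.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

The ELU satisfies (ii), because $1-\zeta'$ vanishes exactly on $[0,\infty)$. So does the entire function $t\mapsto\E(t+Z_1)_+$, for which $1-\zeta'$ is a Gaussian tail. For the softplus $\log(1+e^t)$, \eqref{eq:tail} holds with $B=e$, and no reflection is rectifying. Thus smoothness does not decide the question. What decides it is the speed at which the slope approaches one.

No reflection of the hyperbolic tangent is rectifying either. Its $k$-th iterate $\phi_k$ satisfies
\begin{equation}\label{eq:iter}
\frac{t}{\sqrt{1+kt^2}}\le\phi_k(t)\le\frac{t}{\sqrt{1+2kt^2/3}}\qquad(t\ge0),
\end{equation}
so it tends to zero. However, $\phi_k$ resembles the dilation $\tanh(\sqrt k\,t)/\sqrt k$. The next lemma makes this partial scale invariance usable.

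\begin{lemma}\label{lem:band}
The inequalities \eqref{eq:iter} hold. Moreover, let $k\ge1$ and let $G\in C^1(\R)$ be real. If $\|G'\|_{L_1}\le1/\sqrt k$ and the Fourier transform of $G'$ is supported in $[-\sqrt k/100,\sqrt k/100]$, then $G$ lies in the closure of $\F_{k+1}(\tanh,1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:band}.\end{proof}

\section{Convergence rate of the empirical risk minimizer at every depth}\label{sec:rate}

In this section $\F_L=\F_L(\tanh,\bar R)$, and we work in the following regime.

\begin{assumption}\label{ass}
We have $1\le L\le n$ and $1\le\bar R^L\le K$ for a constant $K$.
\end{assumption}

We begin with three estimates for a single network.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{ass} hold, and let $f\in\F_\ell$ with $\ell\le L$. Then
\begin{itemize}
\item[(a)] $|f(x)-f(x')|\le C/\sqrt\ell$ for all $x,x'\in\X$;
\item[(b)] $\|\partial_jf\|^2\le C/\sqrt\ell$ for $j=1,\dots,d$;
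\item[(c)] on $\X$, $f$ is within $1/n$ of a polynomial of degree at most $C\sqrt\ell\log n$ in each variable.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

The next result treats the layers in dyadic blocks. The block from layer $\ell$ to layer $2\ell$ costs a factor $\sqrt\ell$, as in \citet{GRS}, but this factor multiplies the size of the input to the block. That size is $\ell^{-1/2}$ for values, by (a), and $\ell^{-1/4}$ for derivatives, by (b).

\begin{proposition}\label{prop:width}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(a)] On any $m\le n$ points of $\X$ and for $\ell\le L$, $w(\{f-f(0)\mid f\in\F_\ell\})\le C\sqrt m\log^{3/2}n$.
\item[(b)] On $n$ i.i.d.\ points whose density with respect to $P_X$ is at most $2^d$,
\[
\frac1n\E\,w(\partial_j\F_L)\le C\Big(\frac{L^{1/4}}{\sqrt n}+\frac Ln\Big)\log^{10}n\qquad(j=1,\dots,d).
\]
\end{itemize}
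\end{proposition}
\begin{proof}See Appendix~\ref{app:width}.\end{proof}

We can now state the main result. Define
\[
\Psi(n,L)=\min\Big\{\frac{L^{d/2}}{n},\ \frac{(n\sqrt L)^{d/(2d+2)}}{n},\ \frac1{\sqrt n},\ \frac1L\Big\}.
\]

\begin{theorem}[Minimax rate as a function of depth]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] For every $d\ge1$, uniformly in $L$, $\bar R$ and $f^o\in\overline{\F_L}$, the empirical risk minimizer satisfies
\[
\|\hat f-f^o\|^2=O_p\big(\Psi(n,L)\,(\log n)^{\max\{d,10\}}\big).
\]
\item[(ii)] Let $d\ge5$ and $\varepsilon>0$. There is an $n_0$, independent of $L$ and $\bar R$, such that for $n\ge n_0$ every estimator $\tilde f$ satisfies
\[
\sup_{f^o\in\F_L}\mathbb P\big(\|\tilde f-f^o\|^2\ge n^{-\varepsilon}\Psi(n,L)\big)\ge\frac13.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

For $d\ge5$, each of the four terms is the smallest on a polynomial range of depths:
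\[
\Psi(n,L)=\begin{cases}
L^{d/2}/n,& 1\le L\le n^{2/(2d+1)},\\
L^{\frac{d}{4d+4}}\,n^{-\frac{d+2}{2d+2}},& n^{2/(2d+1)}\le L\le n^{2/d},\\
n^{-1/2},& n^{2/d}\le L\le n^{1/2},\\
1/L,& n^{1/2}\le L\le n.
\end{cases}
\]
In the first range, the model is as hard to learn as the space of all functions with frequencies up to $\sqrt L$. In the second, the rate is set by the complexity of the gradients. In the third, the analyticity of the activation is of no help, and no estimator has a polynomially faster rate than $1/\sqrt n$. In the fourth, the model collapses to the constants. For $d=10$, for example, the fast rate is already lost at depth $n^{1/5}$.

The sigmoid equals $\{1+\tanh(t/2)\}/2$, so its networks with row sums at most $4\bar R$ are exactly the functions $2f(2x)$ with $f\in\F_L$. Theorem~\ref{thm:main} therefore holds for them too. The other two kinds of behavior follow from the same proofs.

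\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] For the softplus with $1\le\bar R^L\le K$, we have $\|\hat f-f^o\|^2=O_p((\log n)^d/n)$, uniformly over all $L\ge1$ and all $f^o$ in the closure of the model.
\item[(ii)] Let $d\ge5$ and let some reflection of $\eta$ be rectifying, as for the ELU. Then the lower bound of Theorem~\ref{thm:main}(ii) holds over $\bigcup_L\F_L(\eta,1)$, with $n^{-1/2}$ in place of $\Psi(n,L)$.
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

An integral representation in the sense of \citet{TH}, with weight norms $R\le\bar R$, lies in $\overline{\F_L}$, because the $L_1$ norm under a probability measure is at most the $L_2$ norm. Our upper bounds thus apply to their true functions, with no eigenvalue decay and no choice of widths. Our lower bounds range over the whole model, so they do not conflict with rates obtained under eigenvalue decay.

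\section{Conclusion}

When the product of the row norms is bounded, depth can supply the scales that the activation lacks. It does so completely for the ELU, not at all for the softplus, and down to the scale $L^{-1/2}$ for the hyperbolic tangent and the sigmoid. In the last case we determined the minimax exponent for all $L\le n$ and $d\ge5$. The lower bound loses a factor $n^{\varepsilon}$ and uses unrestricted biases. We have not determined the rate for $d\le4$, or the full dependence on depth for the ELU.

\appendix

\section{Proofs of Lemma~\ref{lem:V} and Theorem~\ref{thm:limit}}\label{app:limit}

If $\zeta\in\F_\infty(\eta)$ in dimension one, then $\F_\infty(\zeta)\subset\F_\infty(\eta)$ in every dimension. Indeed, we can replace every copy of $\zeta$ in a network by the same approximating $\eta$-network and merge consecutive affine maps. The converse follows by restriction to a coordinate axis. Hence it suffices to work in dimension one.

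\subsection{Proof of Lemma~\ref{lem:V}}

The seminorm $V$ vanishes on constants, is lower semicontinuous under pointwise convergence, and equals $2|a|$ on $t\mapsto at$. So it suffices to show $V(f_+)\le V(f)$ for continuous $f$.

The sum defining $V$ does not decrease under refinement. We may therefore insert zeros of $f$ so that $f(t_{i-1})f(t_i)\ge0$ for all $i$. Put $s_0=s_{k+1}=0$. Passing to $f_+$ replaces the slopes by zero on each maximal run of intervals with nonpositive end values, and leaves the other slopes unchanged. The slope before such a run is nonpositive and the slope after it is nonnegative. Zero lies between them, so the variation of $(s_i)$ does not increase.

Finally, $\tanh(ct)/c=\int_0^1\min\{\max\{t,-a_u\},a_u\}\,du$, where $(-a_u,a_u)$ is the set on which the derivative exceeds $u$. Each integrand belongs to $\F_3(\relu,1)$, and this class is convex. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

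\noindent\textbf{Step 1} (sufficiency in (i)). Let $\zeta$ be a rectifying reflection, and fix $h\in(0,1]$, $M\ge1$ and $\epsilon>0$. We claim that some $t$ satisfies
\begin{equation}\label{eq:pick}
\Delta_\zeta(t,t+2M)<\epsilon\gamma,\qquad\text{where }\gamma=\Delta_\zeta(t-h,t).
\end{equation}
Otherwise $E(t)=\Delta_\zeta(t,t+2M)$ satisfies $\Delta_\zeta(t-h,t)\le E(t)/\epsilon$ and hence $E(t-h)\le(1+1/\epsilon)E(t)$ for all $t$. Iterating $\lceil1/h\rceil$ times would give \eqref{eq:doubling}.

For $t$ as in \eqref{eq:pick}, define $\psi\in\F_2(\zeta,1)$ by
\[
\psi(u)=\tfrac12\{\zeta(t+u)-\zeta(t)\}+\tfrac12\{\zeta(t+M+u)-\zeta(t+M)\}.
\]
Let $\psi_0(u)=u$ for $u\ge0$ and $\psi_0(u)=u+\Delta_\zeta(t+u,t)/2$ for $u<0$. By \eqref{eq:pick}, $|\psi-\psi_0|\le\epsilon\gamma$ on $[-M,M]$. For $u<0$ we have $u\le\psi_0(u)\le0$, and for $u\le-h$ we have $\psi_0(u)\ge u+\gamma/2$.

With $k=\lceil2M/\gamma\rceil$, the $k$-th iterate of $\psi_0$ is therefore within $h$ of the ReLU on $[-M,M]$. Since $\psi$ is $1$-Lipschitz, its $k$-th iterate is within $k\epsilon\gamma\le\epsilon(2M+2)$ of that of $\psi_0$. As $h$, $\epsilon$ and $M$ are arbitrary, $\relu\in\F_\infty(\eta)$.

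\medskip\noindent\textbf{Step 2} (necessity in (i)). Suppose that all four reflections satisfy \eqref{eq:doubling}. Enlarging $A$ and $B$, we may use the same constants for all of them. With $M=\max\{B,2/A\}$, we show by induction on the depth that every network $f$ satisfies
\begin{equation}\label{eq:inv}
\Delta_f(-1,0)\le M\Delta_f(0,2A).
\end{equation}
The inequality is preserved by limits and fails for the ReLU, so this proves necessity.

It holds on $\F_1$, and it is preserved by convex combinations and by adding constants. It remains to treat $f=\zeta\circ g$, where $\zeta$ is a reflection and $g$ is a network of smaller depth. Replacing $(\zeta,g)$ by $(\zeta(-\,\cdot),-g)$ if necessary, assume $g(2A)\ge g(0)$. Then
\[
\Delta_f(0,2A)=\Delta_g(0,2A)+\Delta_\zeta(g(0),g(2A)).
\]
If $\Delta_g(0,2A)\ge A$, then \eqref{eq:inv} holds because $\Delta_f(-1,0)\le2$. If $g(-1)>g(0)$, it holds because $\Delta_f(-1,0)\le\Delta_g(-1,0)$. In the remaining case $g(2A)\ge g(0)+A$ and $g(0)-1\le g(-1)\le g(0)$, so
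\[
\Delta_f(-1,0)=\Delta_g(-1,0)+\Delta_\zeta(g(-1),g(0))\le M\Delta_g(0,2A)+B\Delta_\zeta(g(0),g(2A)).
\]
This gives \eqref{eq:inv}.

\medskip\noindent\textbf{Step 3} (proof of (ii)). For convex $\zeta$, the function $\delta=1-\zeta'$ is nonincreasing. Integrating \eqref{eq:tail} gives \eqref{eq:doubling} with $A=1$. Conversely, \eqref{eq:doubling} gives $\delta(t-1/2)\le2AB\delta(t)$, and hence \eqref{eq:tail} with another constant. So a convex $\zeta$ is rectifying exactly when \eqref{eq:tail} fails for every $B$.

On a compact interval, a convex nondecreasing $1$-Lipschitz function is a constant plus a mixture of shifted ReLUs of total mass at most one. Together with (i), this proves sufficiency.

If the two models coincide, then some reflection $\zeta$ is rectifying, and $V(\zeta)\le2$ by Lemma~\ref{lem:V}. By Helly's theorem applied to piecewise linear interpolants, $\zeta'$ has a version with
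\[
|\zeta'(-\infty)|+\mathrm{TV}(\zeta')+|\zeta'(\infty)|\le2.
\]
Since $\zeta$ is rectifying, $\inf_t\Delta_\zeta(t,t+A)=0$ for every $A$. Hence one of the two limits equals $1$. If $\zeta'(-\infty)=1$, the display forces $\zeta'$ to be nonincreasing, and then \eqref{eq:doubling} holds with $A=B=1$. So $\zeta'(\infty)=1$, and the display forces $\zeta'$ to be nonnegative and nondecreasing. \qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

Comparison of power series gives $t^2\le\sinh^2t\le t^2/(1-t^2/3)$ for $t^2<3$. Hence $2/3\le\coth^2t-t^{-2}\le1$ for all $t>0$. Summing this along the orbit of $t$ gives \eqref{eq:iter}.

Write $\phi_k'=a\nu$, where $\nu$ is a probability density and $a=2\phi_k(\infty)\ge2/\sqrt k$. By \eqref{eq:iter}, the mass of $\nu$ on $[-10/\sqrt k,10/\sqrt k]$ is at least $(10/\sqrt{101})\sqrt{2/3}>4/5$.

Consider the Banach space of real $g\in L_1(\R)$ with spectrum in $[-\sqrt k/100,\sqrt k/100]$. By Bernstein's inequality, $\|g-g(\cdot-b)\|_{L_1}\le\min\{2,|b|\sqrt k/100\}\|g\|_{L_1}$. Therefore
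\[
\|g-\nu*g\|_{L_1}\le\big(\tfrac1{10}+\tfrac25\big)\|g\|_{L_1}=\tfrac12\|g\|_{L_1}.
\]
The Neumann series gives $\mu$ with $G'=\nu*\mu$ and $\|\mu\|_{L_1}\le2\|G'\|_{L_1}\le a$. Up to an additive constant, $G(t)=a^{-1}\int\phi_k(t-b)\mu(b)\,db$. This is a limit of absolutely convex combinations of shifts of $\phi_k$. \qed

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Put $c_\ell=\bar R^\ell\in[1,K]$, $\G_\ell=\F_\ell/c_\ell$ and $\eta_\ell(t)=\tanh(c_\ell t)/c_\ell$. Then
\[
\G_1=\{a\cdot x+b\mid\|a\|_1\le1\},\qquad\G_{\ell+1}=\aconv(\eta_\ell\circ\G_\ell)+\R.
\]
It suffices to treat $g\in\G_\ell$. Note that $|\partial_jg|\le1$.

(a) We have $|\eta_\ell(s)-\eta_\ell(t)|\le2\eta_\ell(|s-t|/2)\le2\tanh(|s-t|/2)$. So the oscillation of $g$ on $\X$ is at most $2\phi_{\ell-1}(D)$, and \eqref{eq:iter} applies.

(b) Let $u$ be the restriction of $g$ to a line parallel to the $j$-th axis. By Lemma~\ref{lem:V}, $u\in\F_\infty(\relu)$, and so $|u'(-D)|+\int_{-D}^D|u''|+|u'(D)|\le2$. Integration by parts and (a) give
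\[
\int_{-D}^D(u')^2\le2\sup_{[-D,D]}|u-u(0)|\le C/\sqrt\ell.
\]
Now integrate over the other coordinates.

(c) For $0<y<\pi/2$ we have $|\im\tanh(t\pm iy)|\le\tan y$ and $\cot^2y\ge y^{-2}-1$. So if the imaginary parts in layer $k$ are at most $y_k\le1/K$, those in layer $k+1$ are at most $y_{k+1}$, where $y_{k+1}^{-2}\ge y_k^{-2}-K^2$. Start from $y=1/(K\sqrt{2\ell})$. Then $g$ extends holomorphically to the tube $\max_j|\im z_j|<y$, and $|\im g|\le2y$ there.

The gradient estimate for harmonic functions gives $|\partial_jg|\le C$ on the tube of half this width. Hence $|g-g(0)|\le C$ on a product of Bernstein ellipses around $\X$ with parameter $1+cy$. The tensor Chebyshev coefficients of $g-g(0)$ are then at most $C(1+cy)^{-(k_1+\dots+k_d)}$. Truncation at degree $m$ in each variable has error at most $Cy^{-d}(1+cy)^{-m}$. This is at most $1/(Kn)$ for some $m\le Cy^{-1}\log(n/y)$. \qed

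\section{Proof of Proposition~\ref{prop:width}}\label{app:width}

We keep the notation of Appendix~\ref{app:basic}, and write $\G_\ell^0=\{g-g(0)\mid g\in\G_\ell\}$.

\subsection{Width of the values}

Let $\eta_{\ell,t}(s)=\eta_\ell(t+s)-\eta_\ell(t)$, so that $\G^0_{\ell+1}=\aconv\bigcup_t\eta_{\ell,t}\circ\G_\ell^0$. Restrict $t$ in every layer to a grid $\mathcal T$ of mesh $n^{-3}$ in $[-C\log n,C\log n]$. Since $\tanh$ converges exponentially at infinity, this changes each function by at most $2Ln^{-3}$ on $\X$, and each width by at most one.

Let $S_\ell$ be the supremum of the Gaussian process over the restricted class at layer $\ell$, and let $w_\ell=\E S_\ell$. Following \citet{GRS}, bound a maximum of exponentials by their sum and apply (F1). This gives $\E e^{\lambda S_{\ell+1}}\le2|\mathcal T|\,\E e^{\lambda S_\ell}$ for $\lambda>0$. For $\ell<k\le\min\{2\ell,L\}$, Jensen's inequality, (F2) and Lemma~\ref{lem:basic}(a) yield
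\[
w_k\le w_\ell+\inf_{\lambda>0}\Big\{\frac{\ell\log(2|\mathcal T|)}{\lambda}+\frac{C\lambda m}{\ell}\Big\}\le w_\ell+C\sqrt{m\log n}.
\]
Since $w_1\le C\sqrt m$ and there are $O(\log n)$ dyadic blocks, (a) follows.

\subsection{Covering number of products of slopes}

Fix $\ell<k\le\min\{2\ell,L\}$ and $n$ points of $\X$. Let $\mathcal P\subset[0,1]^n$ consist of the vectors of values of the products $\prod_{i=\ell}^{k-1}\eta_i'(g_i(x))$ with $g_i\in\G_i$. We claim that
\begin{equation}\label{eq:cover}
\log N(\epsilon,\mathcal P,\|\cdot\|_{\max})\le C\ell\,\epsilon^{-2}\log^6n\qquad(1/(2n)\le\epsilon\le1).
\end{equation}

Write $\eta_i'=e^{-H_i}$, where $H_i(t)=2\log\cosh(c_it)\ge\tanh^2(c_it)$. Then $|H_i'|\le2K\sqrt{H_i}$, so $\sqrt{H_i}$ is $K$-Lipschitz. The product equals $e^{-S(x)^2}$ with $S=\{\sum_iH_i(g_i)\}^{1/2}$. There are at most $\ell$ terms, so Lemma~\ref{lem:basic}(a) and the triangle inequality show that $S$ has oscillation at most $C$ on $\X$.

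Hence either the product is at most $n^{-2}$ everywhere, and is covered by zero, or the numbers $t_i=g_i(0)$ satisfy
\begin{equation}\label{eq:H}
\sum_iH_i(t_i)\le C\log n.
\end{equation}
In the second case $|t_i|\le C\log n$. Round each $t_i$ toward zero to a multiple of $n^{-3}$. This preserves \eqref{eq:H}, changes the product by $O(n^{-2})$, and leaves at most $e^{C\ell\log n}$ vectors $t$.

For such a $t$, let $\mathcal P_t$ be the class of functions $\exp\{-\sum_iH_i(t_i+u_i)\}$ with $u_i\in\G_i^0$. On the range of $t_i+u_i$, the Lipschitz constant of $H_i$ is at most $C\{\sqrt{H_i(t_i)}+\ell^{-1/2}\}$. By \eqref{eq:H} and the Cauchy--Schwarz inequality, these constants sum to at most $C\sqrt{\ell\log n}$. By (F1), subadditivity of the width and part (a),
\[
w(\mathcal P_t)\le C\sqrt{\ell m}\log^2n
\]
on any $m$ of the $n$ points.

We pass to covering numbers as in \citet{SST}. A class that shatters $m$ points at scale $\epsilon$ has width at least $c\epsilon m$ on them. So the fat-shattering dimension of $\mathcal P_t$ is at most $C\ell\epsilon^{-2}\log^4n$. Now (F4) and a union over $t$ give \eqref{eq:cover}.

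\subsection{Width of the derivatives}

Let $\mathcal B\subset[-1,1]^n$ be the symmetric set of vectors of values of $\partial_j\G_\ell$, and let $r=\sup_{b\in\mathcal B}\|b\|_2$. By the chain rule, the vectors of values of $\partial_j\G_k$ lie in the convex hull of the coordinatewise products $pb$ with $p\in\mathcal P$ and $b\in\mathcal B$.

We chain over $p$ only. Put $\theta=1/\log n$ and $\epsilon_i=\theta2^{-i}$, and stop at the index $I$ with $\epsilon_I\in(1/(2n),1/n]$. Let $p_i\in[0,1]^n$ approximate $p$ in a minimal $\epsilon_i$-net. Then
\[
p=p_0+\sum_{i=1}^I(p_i-p_{i-1})+(p-p_I),\qquad\|p_i-p_{i-1}\|_{\max}\le3\epsilon_i.
\]
If $v$ ranges over $N$ vectors with $\|v\|_{\max}\le a$, then (F1) and (F2) bound the width of $\{vb\}$ by $a\{w(\mathcal B)+r\sqrt{2\log N}\}$. Apply this to each term, using \eqref{eq:cover}. The remainder $p-p_I$ contributes at most one. We obtain
\begin{equation}\label{eq:rec}
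w(\partial_j\G_k)\le(1+3\theta)\,w(\mathcal B)+Cr\sqrt\ell\log^4n+1.
\end{equation}

Now let the points be random as in (b), and put $M_\ell=\E w(\partial_j\G_\ell)/n$. By Lemma~\ref{lem:basic}(b) and (F3), $\E r^2\le Cn(\ell^{-1/2}+M_\ell)$. Taking expectations in \eqref{eq:rec} gives
\begin{align*}
M_k&\le(1+3\theta)M_\ell+C\sqrt{\ell/n}\,\big(\ell^{-1/4}+\sqrt{M_\ell}\big)\log^4n+1/n\\
&\le(1+4\theta)M_\ell+C\big(\ell^{1/4}/\sqrt n+\ell/n\big)\log^9n.
\end{align*}
We have $M_1\le n^{-1/2}$. Over the $O(\log n)$ dyadic blocks, the product of the factors $1+4\theta$ is bounded. This proves (b). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper bound}\label{app:upper}

For $\delta\le1$, let $\mathcal H_\delta=\{g\in\overline{\F_L}-f^o\mid\|g\|\le\delta\}$, and let $\Gamma(\delta)=\E w(\mathcal H_\delta)/n$ on the design points. These functions have bounded oscillation, so they are uniformly bounded.

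Suppose that $\|\hat f-f^o\|>\delta$. Rescale $\hat f-f^o$ to a function $g\in\mathcal H_\delta$ of norm $\delta$. By convexity of the empirical risk, $P_ng^2\le2n^{-1}\sum_i\xi_ig(X_i)+1/n$. Hence
\[
\delta^2\le\sup_{\mathcal H_\delta}(P_X-P_n)g^2+\sup_{\mathcal H_\delta}\frac2n\sum_i\xi_ig(X_i)+\frac1n.
\]
By (F3) and Markov's inequality, this has probability at most $C\{\Gamma(\delta)+1/n\}/\delta^2$. Consequently, for $N\ge1$ with $N/n+b\to0$,
\begin{equation}\label{eq:local}
\Gamma(\delta)\le\delta\sqrt{N/n}+b\ \text{ for all }\delta\le1\quad\Longrightarrow\quad\|\hat f-f^o\|^2=O_p(N/n+b).
\end{equation}
The ball of radius $\delta$ in an $N$-dimensional subspace of $L_2(P_X)$ contributes at most $\delta\sqrt{N/n}$ to $\Gamma$. We treat each term of $\Psi$ in the case where it is the smallest.

\emph{First term.} By Lemma~\ref{lem:basic}(c), \eqref{eq:local} applies with $N=(C\sqrt L\log n)^d$ and $b=C/n$.

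\emph{Second term.} If $L>n^{2/3}$, this term exceeds $n^{-2/3}>1/L$, so we may assume $L\le n^{2/3}$. Divide $\X$ into $\Omega^d$ equal cubes, and let $\Pi$ be the orthogonal projection onto functions that are constant on each cube.

Given $X\sim P_X$, draw $X'$ uniformly from the same cube and $\tau$ uniformly from $[0,1]$, and put $U=\tau X+(1-\tau)X'$. One of the two weights is at least $1/2$, so $U$ has density at most $2^d$ with respect to $P_X$. Moreover,
\[
(f-\Pi f)(X)=\E[(X-X')\cdot\nabla f(U)\mid X].
\]
By Jensen's inequality, (F1) and Proposition~\ref{prop:width}(b),
\[
\Gamma(\delta)\le\delta\sqrt{\Omega^d/n}+\frac{CL^{1/4}\log^{10}n}{\Omega\sqrt n}.
\]
Take $\Omega=\lceil(n\sqrt L)^{1/(2d+2)}\rceil$ in \eqref{eq:local}.

\emph{Third term.} The values $g(0)$ are bounded on $\mathcal H_\delta$. So Proposition~\ref{prop:width}(a) gives $\Gamma(\delta)\le Cn^{-1/2}\log^{3/2}n$.

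\emph{Fourth term.} The output bias is free, so the mean residual of $\hat f$ is at most $n^{-1/2}$ in absolute value. By Lemma~\ref{lem:basic}(a), $\sup_\X|\hat f-f^o|\le|n^{-1}\sum_i\xi_i|+n^{-1/2}+C/\sqrt L$. This completes the proof of (i).

\subsection{Operations available to a deep network}\label{app:ops}

For (ii) we may take $\bar R=1$. Here a network with $k$ layers means an element of the closure of $\F_{k+1}(\tanh,1)$. Numbers of layers add under composition with univariate networks. Networks with the same number of layers are closed under absolutely convex combinations.

Put $\Lambda=\log^4n$, and call a uniform error \emph{negligible} if it is $O(\exp(-\log^{3/2}n))$. Fix a compactly supported function $\chi$ of Gevrey order two that equals one on $[-D-1,D+1]$. The Fourier transforms of $\chi$, $t\chi$ and $t^2\chi$ are then $O(e^{-c\sqrt{|\xi|}})$. Fix also a real Schwartz function $\kappa$ whose Fourier transform is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Let $\kappa_a=a\kappa(a\,\cdot)$.

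For $j=1,2$, the function $\psi_j=(t^j\chi)*\kappa_\Lambda$ differs negligibly from $t^j\chi$, and $\|\psi_j'\|_{L_1}\le C$. Apply Lemma~\ref{lem:band} to $ck^{-1/2}\psi_j(\sqrt k\,t/(100\Lambda))$ and scale the result down. For every $k\ge1$, we obtain networks with $k$ layers that equal, up to negligible errors,
\begin{equation}\label{eq:gadget}
\Lambda^{-3}t\quad\text{and}\quad\Lambda^{-3}\sqrt k\,t^2\qquad\text{on }|t|\le1/\sqrt k.
\end{equation}

Let $1/n\le\rho\le1$. We say that $f:\X\to\mathbb C$ is \emph{available at scale $\rho$} if, for some constant $e\ge0$,
\begin{itemize}
\item $\sup_\X|f|\le\Lambda^e\rho$, and
\item $\Lambda^{-e}\re f$ and $\Lambda^{-e}\im f$ differ negligibly on $\X$ from networks with at most $\Lambda^e\rho^{-2}$ layers.
\end{itemize}
In each of the following rules, the exponent $e$ of the result is bounded in terms of the exponents in the hypothesis.
\begin{itemize}
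\item[(R1)] If $f$ is available at scale $\rho$, $1/n\le\rho'\le\rho$ and $\sup_\X|f|\le\Lambda\rho'$, then $f$ is available at scale $\rho'$.
\item[(R2)] An average of any number of functions available at scale $\rho$ is available at scale $\rho$.
\item[(R3)] If $f$ and $g$ are available at scale $\rho$, so is $fg/\rho$.
\item[(R4)] Let $1\le\Omega\le n$, and let $P$ be a $2\pi$-periodic trigonometric polynomial of degree at most $2\Omega$ with $\Omega^2\int_0^{2\pi}|P|\le\Lambda$. If $\|a\|_1\le B$ for a constant $B$, then $P(a\cdot x)$ is available at scale $1/\Omega$.
\end{itemize}

Rule (R1) is immediate. For (R2) and (R3), let $k_*=\lceil\Lambda^e\rho^{-2}\rceil+1$. Multiply all the given networks by $\Lambda^{-e-1}$, so that they are bounded by $k_*^{-1/2}$ on $\X$. The first network in \eqref{eq:gadget} extends each of them to exactly $k_*$ layers, with the same factor $\Lambda^{-3}$ for all. They can then be averaged, which proves (R2).

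For (R3), apply the second network in \eqref{eq:gadget}, with $k=\lceil\rho^{-2}\rceil$, to half sums and half differences of the real and imaginary parts. Use $uv=\{(u+v)/2\}^2-\{(u-v)/2\}^2$ and scale down. All these operations are $1$-Lipschitz, so errors remain negligible.

For (R4), note that $\sup|P|\le C\Omega\int_0^{2\pi}|P|\le C\Lambda/\Omega$. Let $G_0(t)=\chi(t)P(Bt)$ and $G=G_0*\kappa_{\Lambda\Omega}$. By the decay of the Fourier transform of $\chi$, the difference $G-G_0$ is negligible. Bernstein's inequality for $P$ gives $\|G'\|_{L_1}\le C\Lambda/\Omega$. Lemma~\ref{lem:band} with $k=\lceil(100\Lambda\Omega)^2\rceil$ therefore applies to $\Lambda^{-3}\re G$ and $\Lambda^{-3}\im G$. Substitute $t=a\cdot x/B$.

\subsection{A family of true functions}

Write $x=(y,s)$ with $y\in\R^{d'}$, where $d'=d-1\ge4$. Let $T$ be a large constant. Fix $\alpha\in(0,1)$, put $q=\lceil n^\alpha\rceil$, and let $\rho_j=q^{-2-jd'/2}$. From now on constants may also depend on $\alpha$. Let $\omega=q^J$, $Q$ and $\Omega$ be nonnegative integer powers of $q$, put $\rho=\rho_J$, and suppose that
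\begin{equation}\label{eq:par}
\omega\le\Omega\le n,\qquad\rho\,\Omega^2\le Q\le\Omega,\qquad\rho\ge q/\sqrt L.
\end{equation}
In particular $J\le1/\alpha$, so the rules will be applied in a bounded number of rounds.

\medskip\noindent\textbf{Step 1} (trigonometric polynomials in $y$). Take signs $\beta_k$ indexed by $k\in\{0,\dots,\omega-1\}^{d'}$. For $0\le j\le J$, partition the index set into cubes of side $q^j$. For such a cube $I$ with least corner $k_I$, put
\[
h_I(y)=q^{-jd'/2}\sum_{k\in I}\beta_ke^{iT(k-k_I)\cdot y}.
\]
Let $h$ be the function attached to the whole index set. Suppose that $\sup|h_I|\le\Lambda$ for every $I$. We show by induction that $\rho_jh_I$ is available at scale $\rho_j$ for all cubes of side $q^j$.

For $j=0$ the function is constant. A cube $I$ of side $q^{j+1}$ has $q^{d'}$ children $I'$. With $E_{I'}(y)=e^{iT(k_{I'}-k_I)\cdot y}$, the recursion of the fast Fourier transform \citep{CT} reads
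\[
\rho_{j+1}h_I=\frac1{q^{d'}}\sum_{I'}\frac{(\rho_jE_{I'})(\rho_jh_{I'})}{\rho_j}.
\]
We have $\rho_jE_{I'}=P(a\cdot y)$ with $P(t)=\rho_je^{iq^{j+1}t}$ and $\|a\|_1\le Td$. Since $d'\ge4$,
\[
\rho_jq^{2(j+1)}=q^{j(2-d'/2)}\le1.
\]
By (R4) and (R1), $\rho_jE_{I'}$ is available at scale $\rho_j$. Rules (R3), (R2) and (R1) complete the induction. Thus $\rho h$ is available at scale $\rho$.

\medskip\noindent\textbf{Step 2} (oscillating slabs). We multiply such polynomials by localized ridge functions, similar to the ridgelets of \citet{Candes}. Let
\[
\lambda\in\{\Omega,\Omega+Q,\dots,2\Omega-Q\},\qquad p\in\{0,\dots,Q-1\},\qquad v\in\frac\omega\Omega\Big\{0,\dots,\frac\Omega\omega-1\Big\}^{d'}.
\]
There are $m=\Omega^d/\omega^{d'}$ triples $(\lambda,p,v)$. Give each its own polynomial $h_{\lambda,p,v}$ as in Step 1. This uses a vector $\beta$ of $N=\Omega^d$ signs. Define
\[
P_{\lambda,p}(t)=\frac1Q\sum_{u=\lambda}^{\lambda+Q-1}e^{iu(t-2\pi p/Q)},\qquad
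F_\beta(x)=\frac\rho m\sum_{\lambda,p,v}P_{\lambda,p}\big(T(s+v\cdot y)\big)\,h_{\lambda,p,v}(y).
\]
The usual estimates for the Dirichlet kernel give $|P_{\lambda,p}|\le1$ and $\int_0^{2\pi}|P_{\lambda,p}|\le C\log(2Q)/Q$. By \eqref{eq:par}, (R4) applies to $\rho P_{\lambda,p}$, and $\rho\le1/\Omega$. Hence (R1)--(R3) show that $F_\beta$ is available at scale $\rho$, provided that all the functions $h_I$ are bounded by $\Lambda$.

\medskip\noindent\textbf{Step 3} (size and separation). The function $F_\beta$ is a sum of $N$ exponentials with frequencies $T(uv+k,u)$, where $\Omega\le u<2\Omega$. For fixed $(\lambda,v,k)$, the passage from the index $p$ to the index $u$ is a discrete Fourier transform. So the coefficient vector is $AN^{-1/2}\mathsf U\beta$, where $\mathsf U$ is unitary and
\[
A^2=\frac{\rho^2}{mQ}=\frac1{q^4Q\,\Omega^d}.
\]

Since $u\ge\Omega$, distinct values of a coordinate of $uv$ differ by at least $\omega$. The frequencies and their negatives are therefore $T$-separated in the maximum norm. Fix a nonzero smooth weight supported in $\X$ with values in $[0,1]$. The weighted Gram matrix of the $2N$ exponentials has a constant positive diagonal, and its off-diagonal absolute row sums are $O(T^{-d-1})$. For $T$ large enough, it follows that
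\begin{equation}\label{eq:sep}
\|\re F_\beta-\re F_{\beta'}\|^2\ge cA^2\|\beta-\beta'\|_2^2/N.
\end{equation}

Now draw $\beta$ uniformly. At each point, $F_\beta/A$ and each $h_I$ are Rademacher sums whose coefficients have Euclidean norm one. There are at most $n^C$ such functions, and their Lipschitz constants are at most $n^C$. By Hoeffding's inequality and a union bound over a grid, all of them are bounded by $\Lambda$ on $\X$ for at least half of the vectors $\beta$.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of all sign vectors. We can therefore select a set $\mathcal S$ of at least $e^{N/8}/2$ of these good vectors, at mutual Hamming distance at least $N/4$.

\medskip\noindent\textbf{Step 4} (depth exactly $L$). For $\beta\in\mathcal S$, the function $\Lambda^{-e}\re F_\beta$ differs negligibly from a network with at most $\Lambda^e\rho^{-2}\le\Lambda^eL/q^2\le L-2$ layers. Put
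\[
\gamma=\Lambda^{-2}\min\big\{A,\ L^{-1/2},\ \sqrt{N/n}\big\}.
\]
After multiplication by $\gamma/A$, this network is bounded by $L^{-1/2}$ on $\X$. So \eqref{eq:gadget} extends it to exactly $L-1$ layers. We obtain functions $f_\beta\in\F_L$ that differ negligibly from $\Lambda^{-e-3}\gamma\re F_\beta/A$.

By \eqref{eq:sep}, these functions are $c\Lambda^{-e-3}\gamma$-separated. The Kullback--Leibler divergences between the laws of the data are at most $Cn\Lambda^2\gamma^2\le CN/\Lambda^2$. If $\Omega\ge q$, then $N\to\infty$. Fano's inequality then shows that, for every estimator and some $\beta\in\mathcal S$, with probability at least $1/2$,
\begin{equation}\label{eq:fano}
\|\tilde f-f_\beta\|^2\ge\Lambda^{-C}\min\Big\{\frac1{q^4Q\,\Omega^d},\ \frac1L,\ \frac{\Omega^d}n\Big\}.
\end{equation}

\subsection{Choice of the parameters}

Write $\Psi=\Psi(n,L)$ and $\Omega_0=(n\Psi)^{1/d}$. The four terms of $\Psi$ give
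\begin{equation}\label{eq:four}
\Omega_0\le\sqrt L,\qquad\Omega_0^{2d+2}\le n\sqrt L,\qquad\Omega_0^{2d}\le n,\qquad\Psi\le1/L.
\end{equation}
If $\Omega_0<q^{d+1}$, then $\Psi\le q^{d(d+1)}/n$. In this case, testing between two constant functions gives the lower bound $c/n\ge cq^{-d(d+1)}\Psi$ with probability at least $1/3$.

Otherwise, let $\Omega\ge q$ be the largest power of $q$ not exceeding $q^{-d}\Omega_0$. Let $J\ge0$ be the largest integer with $q^J\le\Omega$ and $\rho_J\ge q/\sqrt L$. It exists because $\sqrt L\ge q^{d+1}$. By maximality, either $\omega=\Omega$, in which case $\rho\Omega^2\le1$, or $\rho\le q^d/\sqrt L$. In both cases
\[
\rho\,\Omega^2\le\max\{1,\Omega\Omega_0/\sqrt L\}\le\Omega.
\]
Let $Q\ge1$ be the least power of $q$ with $Q\ge\rho\Omega^2$. Then \eqref{eq:par} holds, and $Q\le q\max\{1,\Omega_0^2/\sqrt L\}$. By \eqref{eq:four}, $Q\Omega_0^{2d}\le qn$.

The three terms in \eqref{eq:fano} are therefore at least $q^{-5}\Psi$, $\Psi$ and $q^{-d(d+1)}\Psi$, respectively. Choosing $\alpha<\varepsilon/\{d(d+1)\}$ proves (ii). \qed

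\section{Proof of Corollary~\ref{cor}}\label{app:cor}

(i) The derivative $1/(1+e^{-z})$ of the softplus has modulus at most one on $|\im z|\le\pi/2$. Hence $|\im\eta(z)|\le|\im z|$ on this strip. Every network, of any depth, therefore extends to the tube $\max_j|\im z_j|<1/K$ with $|\im f|\le1$. The proof of Lemma~\ref{lem:basic}(c) gives polynomials of degree $C\log n$ in each variable with error $1/n$. The derivation of \eqref{eq:local} used only convexity and bounded oscillation, so it applies with $N=(C\log n)^d$ and $b=C/n$.

(ii) For $L=\lfloor\sqrt n\rfloor$ we have $\Psi(n,L)=n^{-1/2}$. By Lemma~\ref{lem:V} and Theorem~\ref{thm:limit}(i), the finitely many functions used in the proof of Theorem~\ref{thm:main}(ii) lie in $\F_\infty(\eta)$. Replacing them by $\eta$-networks with negligible error leaves that proof unchanged. \qed

\end{document}
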